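\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1:}}

\title{Product Design for Arbitrarily Many Tags:\\ Tag Frequency Governs Approximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer with a dataset of $n$ tagged products can train one Naive Bayes Classifier per tag and then search for the new product with the most predicted tags. Das, Das and Hristidis introduced this Tag Maximization problem and gave an algorithm whose guarantee deteriorates linearly in the number of tags. For general sums of logistic functions, no nontrivial approximation is possible. We show that classifiers trained on a common dataset admit guarantees that depend on neither the number of tags nor the number of attributes. Let $f$ be the average frequency of a tag. We give two algorithms: (a) a random crossover of existing products with approximation ratio $O(f^{-1}\log^2 n\,\log^2(e/f))$ on every dataset, and (b) a Gaussian crossover with ratio $\mathrm{poly}(1/f,1/\beta)$ when every boolean attribute has frequency in $[\beta,1-\beta]$. The second is a constant-factor approximation for any number of frequent tags. We also show that $f^{-1}\log^2 n$ is the right order. There are datasets on which no product beats the score guaranteed by (a) by more than a factor $O(\log^3(1/f))$. Even when every tag has frequency $1/4$, a ratio of $\log^{2-\epsilon}n$ is impossible unless NP has randomized quasi-polynomial time algorithms. Under the Projection Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio at this frequency is $\Theta(\log^2 n)$.
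\end{abstract}

\noindent{\bf Keywords:} collaborative tagging, product design, naive Bayes, approximation algorithms, hardness of approximation

\section{Introduction}

\head{Motivation}
The tags that customers attach to products record what they like about them. Das, Das and Hristidis~\cite{DDH} proposed to use this record for design: learn how attributes predict tags, and then choose the attributes of a new product so that many desirable tags are predicted. A tag vocabulary can be large, and different tags pull the design in different directions. The central algorithmic question is therefore what can be guaranteed when there are many tags.

\head{Tag Maximization Problem}
The input is a dataset of $n$ products with $m$ boolean attributes and $z$ desirable tags. Each tag has its own Naive Bayes Classifier. The score of a product is the sum of its $z$ predicted probabilities, and we seek a product of maximum score. Das et al.\ prove NP-completeness. Their polynomial time algorithm optimizes constant-sized groups of tags separately, and its stated approximation ratio is $\Theta(z)$. The score is a sum of logistic functions, and maximizing an arbitrary such sum is NP-hard to approximate within any nontrivial factor~\cite{AM}. This suggests that a large loss is unavoidable when there are many tags.

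\head{Novelty, Technical Challenges and Approaches}
We show that the loss can be bounded in terms of how {\em rare} the tags are, however many of them there are. The coefficients of Naive Bayes Classifiers are not arbitrary. They are computed from marginals of a single table, and this limits how far the classifiers can contradict one another.

If the classifiers were calibrated, this would be easy to exploit. An average existing product carries an $f$ fraction of the tags, so some existing product would score at least $fz$. However, Naive Bayes probabilities are unreliable when attributes are dependent~\cite{DP}. We construct datasets with $f=1/4$ in which every existing product scores at most $z/n^{\Omega(1)}$. New products are thus necessary. It is not evident that good ones even exist, and we make no independence assumption on the data.

Our first algorithm, {\bf HTC} (Heavy-Tailed Crossover), gives each existing product a random weight with a tail of order $1/s$, and copies each attribute from a parent chosen according to these weights. It generates candidates without looking at the tags. Nevertheless, every tag of frequency $f$ receives expected probability about $f/\log^2n$. One logarithm pays for not knowing how many parents a tag needs. The other pays for attribute values that never occur with the tag, whose coefficients can be as low as $-\log n$.

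Both logarithms are necessary. Proving this is harder than proving hardness for arbitrary logistic functions, because all the classifiers must arise from one table. We use attributes indexed by affine subspaces over $\mathbb F_2$. They allow the strongly negative coefficients to be spread so evenly that a designer can avoid them only by solving a Label Cover instance.

The hard datasets have very rare attributes. Our second algorithm, {\bf GC} (Gaussian Crossover), shows that this is essential. It picks two parents, keeps the attributes on which they agree, and settles the others using a correlated Gaussian vector. When no attribute value is rare, its guarantee is independent of $n$ as well.

\head{Summary of Contributions}
\begin{itemize}
\item On every dataset, HTC finds a product of score $\Omega\big(fz/(\log^2n\,\log^2(e/f))\big)$ (Theorem~\ref{thm:htc}).
\item On some datasets, every product has score $O(fz\log(1/f)/\log^2n)$ (Corollary~\ref{cor:exist}).
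\item Approximating the optimum is hard within nearly the same factor (Corollary~\ref{cor:hard}).
\item If all attribute frequencies lie in $[\beta,1-\beta]$, GC finds a product of score $\Omega(\beta^8f^7z)$ (Theorem~\ref{thm:gc}). A ratio polynomial in $1/f$ is necessary here (Proposition~\ref{prop:balanced}).
\end{itemize}

\section{Problem Framework}

The dataset consists of $n\ge2$ rows. Each has an attribute vector in $\{0,1\}^m$ and a subset of the tags $T_1,\dots,T_z$. Rows may repeat, and every tag occurs at least once. The {\em frequency} of a tag or an attribute is the fraction of rows that have it. We write $\bar f$ for the average tag frequency.

Das et al.\ smooth the conditional probabilities by an $m$-estimate. We fix the most common such rule, Laplace smoothing, which adds one to every count. It is convenient to describe it by four extra rows: two copies of $0^m$ and two of $1^m$, where one copy of each has all the tags and the other has none. Let $\mathbb D$ be the resulting table of $N=n+4$ rows.

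Fix a tag $T$ of frequency $f$. Its frequency in $\mathbb D$ is $\pi=(fn+2)/(n+4)$, so $f/2\le\pi\le3f$. Let $p_i$, $q_i$ and $\mu_i$ be the distributions of attribute $i$ over the tagged rows, the untagged rows and all rows of $\mathbb D$. Then $p_i$ and $q_i$ are exactly the smoothed estimates, and
\begin{equation}\label{eq:mix}
\mu_i=\pi p_i+(1-\pi)q_i .
\end{equation}
Put $\ell_i(a)=\ln(p_i(a)/q_i(a))$, so that $|\ell_i(a)|\le\ln N$, and put $L(x)=\sum_i\ell_i(x_i)$. The classifier assigns to a product $x$ the probability
\begin{equation}\label{eq:post}
P_T(x)=\frac{fe^{L(x)}}{fe^{L(x)}+1-f}\ \ge\ \frac16\min\{1,\pi e^{L(x)}\}.
\end{equation}

\smallskip
{\bf TAG MAXIMIZATION PROBLEM}: {\em Find $x\in\{0,1\}^m$ that maximizes the score $\sum_{j=1}^zP_{T_j}(x)$.}
\smallskip

This is the top-$1$ problem, to which the complexity and approximation theorems of~\cite{DDH} refer. Let $\OPT\le z$ be the optimal score. An algorithm has {\em ratio} $\alpha$ if it returns a score of at least $\OPT/\alpha$ with probability at least $2/3$.

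We write $\E_T$ and $\Pr_T$ for expectation and probability over independent uniform tagged rows of $\mathbb D$, and $a_\pm=\max\{\pm a,0\}$. Implied constants are absolute unless a subscript indicates otherwise.

\section{Complexity Analysis}

A {\em Label Cover} instance consists of a bipartite multigraph $(U,U',E)$, label sets $\Sigma$ and $\Sigma'$, and a map $\phi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,u')$ if $\phi_e$ sends the label of $u$ to the label of $u'$. The {\em value} is the largest fraction of edges that a labeling satisfies. The {\em size} is the largest cardinality of these five sets.

\begin{theorem}\label{thm:red}
Let a Label Cover instance of size $S$, a sufficiently large integer $t$, and a power of two $f\in[2^{-t},1/4]$ be given. In randomized time $(S2^t)^{O(1)}$ one can build a dataset in which every tag has frequency exactly $f$, and $\log n$, $\log m$ and $\log z$ are $\Theta(t+\log S)$. The number $n$ does not depend on $f$. With probability at least $0.9$:
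\begin{enumerate}
\item If the value is $1$, then $\OPT\ge z/3$.
\item If the value is at most $2^{-4t}$, then
\[
\OPT=O\Big(\frac{f\ln(1/f)}{t\ln n}+2^{-t}\Big)z,
\]
and every row of the dataset has score $O(2^{-t}z)$.
\end{enumerate}
\end{theorem}

We prove two lemmas, then the theorem, and then derive its consequences.

\subsection{Two Lemmas}

The first lemma says that a sample average cannot be unusually large at many sample sizes.

\begin{lemma}\label{lem:scales}
Let $Z_1,Z_2,\dots$ be i.i.d.\ and nonnegative with mean $\bar s$, and let $\lambda\ge2$. Then
\[
\sum_{k=1,2,4,\dots}\Pr[Z_1+\dots+Z_k>\lambda k\bar s]\le16/\lambda .
\]
\end{lemma}

\begin{proof}
The case $\bar s=0$ is trivial, so assume $\bar s=1$. The event implies $\sum_{j\le k}\min\{Z_j,\lambda k\}\ge\lambda k$, and this sum has mean at most $\lambda k/2$. By Chebyshev's inequality the probability is at most $4\E\min\{a^2/k,k\}$, where $a=Z_1/\lambda$. The sum of $\min\{a^2/k,k\}$ over powers of two is at most $4a$.
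\end{proof}

The second lemma supplies the attributes. Put $K=2^{15}$. Let $D$ be large and let $R=2^r\le2^{D/8}$. Draw $2^{6D}$ independent uniform subspaces $V\subseteq\mathbb F_2^D$ of codimension $r$. Let $\cF$ list all cosets of $V^\perp$ for each drawn $V$. We call them {\em flats}; each has $R$ points. For $x:\cF\to\{0,1\}$ with mean $\bar x$, and for $\chi\in\mathbb F_2^D$, define
\[
h_x(\chi)=R\cdot\E_{F\in\cF}\big[x(F)\,\one[\langle\chi,\cdot\rangle\text{ is constant on }F]\big],
\qquad B_x=\{\chi:h_x(\chi)>2K\bar x\}.
\]

\begin{lemma}\label{lem:flats}
With probability at least $0.99$ over $\cF$, every $x$ with $\bar x\ge2^{-2D}$ satisfies, for uniform $\chi$,
\[
\Pr[\chi\in B_x]\le2\cdot2^{-D/8}\qquad\text{and}\qquad\E\big[h_x(\chi)\one[\chi\notin B_x]\big]\ge\bar x/2 .
\]
\end{lemma}

\begin{proof}
Fix $B\subseteq\mathbb F_2^D$ of density $\alpha$. Call $V$ {\em exceptional} for $B$ if $|B\cap V|/|V|>K(\alpha+2^{-D/8})$. Generate $V$ by a chain $\mathbb F_2^D=V_0\supset\dots\supset V_r=V$ of uniformly random hyperplanes, and let $\alpha_j$ be the density of $B$ in $V_j$. Always $\alpha_{j+1}\le2\alpha_j$. Moreover, $\alpha_{j+1}-\alpha_j$ is a uniformly chosen nontrivial Fourier coefficient of $\one_B$ on $V_j$. By Parseval's identity its conditional second moment is at most $2^{r-D}$, so it exceeds $2^{-D/4}$ with conditional probability at most $2^{-3D/8}$. The probability that this happens $16$ or more times is at most $(r2^{-3D/8})^{16}\le2^{-4D}$. Otherwise $\alpha_r\le2^{15}(\alpha+r2^{-D/4})$, and $V$ is not exceptional.

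The expected number of exceptional drawn subspaces is thus at most $2^{2D}$. By the Chernoff bound, the number exceeds $2^{3D}$ with probability at most $2^{-2^{3D}}$. There are $2^{2^D}$ sets $B$. Hence, with probability at least $0.99$, for every $B$ at most a $2^{-3D}$ fraction of the drawn subspaces are exceptional.

Now take $B=B_x$. The function $\langle\chi,\cdot\rangle$ is constant on a coset of $V^\perp$ exactly when $\chi\in V$. Therefore $\E h_x=\bar x$, and
\[
2K\bar x\alpha\ \le\ \E[h_x\one_B]\ \le\ K\bar x(\alpha+2^{-D/8})+2^{-3D}.
\]
Since $\bar x\ge2^{-2D}$, this gives $\alpha\le2\cdot2^{-D/8}$ and $\E[h_x\one_B]\le4K2^{-D/8}\bar x\le\bar x/2$.
\end{proof}

\subsection{The Reduction}

We now prove Theorem~\ref{thm:red}. Set
\[
d=2^{8t},\qquad R=2^{23}f2^{7t},\qquad \gamma=\frac{16K}{R}=\frac{2^{-7t}}{16f},\qquad D=16\lceil\log_2(S^2d)\rceil,\qquad Q=2^{3D}.
\]
Let $Y=[d]\times U\times\Sigma$, and call its elements {\em blocks}. Each of $|Y|$, $d$, $R$ and $1/f$ is at most $2^{D/16}$. Draw $\cF$ as above, and assume the conclusion of Lemma~\ref{lem:flats}.

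\head{Rows and attributes}
There is an attribute $(y,F)$ for every $y\in Y$ and $F\in\cF$. For every $y\in Y$ and $\omega\in\mathbb F_2^D$ there is a {\em cell} of $Q$ rows, which have exactly the attributes $(y,F)$ with $\omega\in F$. This gives $n_0=|Y|2^DQ$ rows. We add $3n_0$ blank rows with no attributes, so $n=4n_0$. Every attribute has frequency $\nu=RQ/n$, and $2^{-17D/16}\le\nu\le2^{-15D/16}$.

\head{A random tag}
\begin{enumerate}
\item Choose $u'\in U'$ with probability proportional to its degree, and choose $d$ independent uniform edges $e_i=(u_i,u')$ at $u'$. The blocks $(i,u_i,a)$ are {\em active}. Such a block has {\em index} $i$ and {\em color} $\phi_{e_i}(a)$.
\item Choose $k$ uniformly from $\{1,2,4,\dots,2^{t-1}\}$, and choose independent uniform indices $i_1,\dots,i_k\in[d]$. The active blocks with these indices are {\em reward} blocks. Tag half of each of their cells.
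\item Mark each color independently with probability $\rho=k2^{-t}$. An active block of marked color that is not a reward block is a {\em penalty} block. Give every block $y$ an independent uniform affine function $\omega\mapsto\langle\chi_y,\omega\rangle+c_y$. In a penalty block, tag no row of a cell where this function is $1$, and tag a $2f(1-\gamma)$ fraction of every other cell.
\item Tag an $f$ fraction of each cell of the remaining blocks, which we call {\em neutral}. Then tag as many blank rows as are needed to make the frequency exactly $f$.
\end{enumerate}
All these counts are integers. At most a $k/d\le f$ fraction of the blocks are reward blocks, so at most $3fn_0$ nonblank rows are tagged and the last step is possible.

We draw $z=4^tm$ independent tags. By Hoeffding's inequality and a union bound over the $2^m$ products, with probability at least $0.99$ every product $x$ has score within $2^{-t}z$ of $z\,\E P_T(x)$. It therefore suffices to estimate $\E P_T(x)$ for a fixed $x$ and a random tag $T$.

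\head{The classifier}
Suppose that an $\eta$ fraction of the $RQ$ rows having some attribute are tagged. The coefficient of this attribute in the affine function $L$ is
\[
w(\eta)=\ln\frac{\eta RQ+1}{(1-\eta)RQ+1}-\ln\frac{fn-\eta RQ+1}{(1-f)n-(1-\eta)RQ+1}.
\]
An affine function is either constant or balanced on a flat, so only five values of $\eta$ occur. They satisfy
\begin{equation}\label{eq:weights}
\begin{gathered}
1\le w(\tfrac12)\le2\ln(1/f),\qquad w(0)\le-\ln Q,\qquad w(2f(1-\gamma))\le2,\\
w(f(1-\gamma))\le-\gamma/2,\qquad |w(f)|=O(1/Q).
\end{gathered}
\end{equation}
For the first line, use $f\le1/4$, $fR\ge2^{23}$, and the fact that the second logarithm is $\ln\frac f{1-f}+O(\nu/f)$. For the second line, deleting the four terms $+1$ changes $w$ by $O(1/Q)$. After this deletion, $w(f)=0$ and $w(f(1-\gamma))\le\ln(1-\gamma)$.

The same attribute contributes
\[
\ell_i(0)=-\frac{\nu(\eta-f)}{f(1-f)}+O\Big(\frac{\nu^2}{f^2}+\frac1{fn}\Big)
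\]
to the constant term of $L$. Let $x_y:\cF\to\{0,1\}$ be the restriction of $x$ to block $y$, and let $I_y=\E_F[x_y(F)w(\eta_{y,F})]$. Let $\bar\eta_y=\E_F\eta_{y,F}$, which is the tagged fraction of the block. Summing over attributes gives
\begin{equation}\label{eq:L}
\frac{L(x)}{|\cF|}=\sum_{y\text{ reward}}I_y+\sum_{y\text{ penalty}}I_y-\frac{\nu}{f(1-f)}\sum_y(\bar\eta_y-f)+O(2^{-3D/2}).
\end{equation}
The terms $I_y$ of neutral blocks are included in the error.

\medskip\noindent{\em Proof of Part 1.}
Take a labeling that satisfies all edges. Set $x_y\equiv1$ if $y=(i,u,a)$ and $a$ is the label of $u$, and set $x_y\equiv0$ otherwise. All selected active blocks have the same color, namely the label of $u'$. With probability at least $1/2$ this color is unmarked, and then the penalty sum in~\eqref{eq:L} vanishes. The reward sum is at least $1$, and the remaining terms are $O(|Y|\nu/f)=O(2^{-D/2})$. Hence $L(x)\ge|\cF|/2$ and $P_T(x)\ge0.9$. Thus $\E P_T(x)\ge0.45$.

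\medskip\noindent{\em Proof of Part 2.}
Fix $x$. Blocks with $\bar x_y<2^{-2D}$ add at most $2|Y|2^{-2D}\ln(1/f)=O(2^{-3D/2})$ to~\eqref{eq:L}. For an upper bound we may therefore set $x$ to zero on them. We say that an event holds {\em typically} if it fails with probability $O(2^{-t})$. Typically the indices $i_1,\dots,i_k$ are distinct. By Lemma~\ref{lem:flats}, typically $\chi_y\notin B_{x_y}\cup\{0\}$ for all $y$.

We will twice use the following form of Chebyshev's inequality. If a sum of independent variables in $[0,a]$ has mean $M$, then it deviates from $M$ by $M/2$ or more with probability at most $4a/M$.

\smallskip\noindent{\em Step 1: no color is heavy.}
Let $\xi_{i,u}$ be any distributions on $\Sigma$, fixed before the tag is drawn, and put
\[
\kappa(\xi)=\max_{b\in\Sigma'}\frac1d\sum_{i=1}^d\xi_{i,u_i}(\phi_{e_i}^{-1}(b)).
\]
We claim that $\E\kappa(\xi)\le2\cdot2^{-4t}$. Given $u'$, the vector whose largest coordinate is $\kappa(\xi)$ is an average of $d$ independent probability vectors. Its expected Euclidean distance from its conditional mean is at most $d^{-1/2}=2^{-4t}$. Now label each $u'$ by the position of the largest coordinate of this conditional mean. Choose $i$ uniformly, and label each $u$ by a sample from $\xi_{i,u}$. The expected fraction of satisfied edges equals the average over $u'$ of that largest coordinate, which is therefore at most $2^{-4t}$. The claim follows.

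\smallskip\noindent{\em Step 2: the constant term is negative.}
Take every $\xi_{i,u}$ uniform. Given the edges and $k$, the number of active blocks of marked color has mean $\rho d|\Sigma|$. It is a sum of independent terms, each at most $\kappa(\xi)d|\Sigma|$. Since $\rho\ge2^{-t}$, Step 1 shows that it is typically at most $2\rho d|\Sigma|$. A penalty block with $\chi_y\ne0$ has $\bar\eta_y=f(1-\gamma)$. So typically
\[
\sum_y(\bar\eta_y-f)\ge\frac{k|\Sigma|}4-2\rho d|\Sigma|f\gamma=\frac{k|\Sigma|}8,
\]
and the third term of~\eqref{eq:L}, including its sign, is at most $-\nu/2$.

\smallskip\noindent{\em Step 3: the penalty is large.}
Define
\[
g_y=\one[\chi_y\notin B_{x_y}]\cdot R\cdot\E_F\big[x_y(F)\one[\langle\chi_y,\cdot\rangle+c_y\equiv1\text{ on }F]\big].
\]
These variables are independent, and $0\le g_y\le2K\bar x_y$. Lemma~\ref{lem:flats} gives $\E g_y\ge\bar x_y/4$.

Consider a penalty block with $\chi_y\notin B_{x_y}$. The selected flats on which its affine function is constant form at most a $2K\bar x_y/R\le\bar x_y/2$ fraction of $\cF$. By~\eqref{eq:weights},
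\begin{equation}\label{eq:block}
I_y\le-\frac{\ln Q}Rg_y+\frac{4K\bar x_y}R-\frac{\gamma\bar x_y}4=-\frac{\ln Q}Rg_y .
\end{equation}

Let $s_i=\sum_a\bar x_{(i,u_i,a)}$, and let $s^*$ be the $2^{6t}$-th largest of $s_1,\dots,s_d$. Put
\[
\tilde s_i=\min\{s_i,s^*\},\qquad\bar s=\frac1d\sum_i\tilde s_i\ge2^{-2t}s^* .
\]
These numbers depend only on $x$ and the edges. For a marked color $b$, let $\Gamma_b$ be the sum of $(\tilde s_i/s_i)g_y$ over the active blocks $y$ of that color, where $i$ is the index of $y$ and $0/0=0$. For an unmarked color, let $\Gamma_b=0$.

Take $\xi_{i,u}(a)$ proportional to $\bar x_{(i,u,a)}$, or uniform if these all vanish. Given the edges and $k$, the $\Gamma_b$ are independent, and
\[
0\le\Gamma_b\le2Ks^*d\,\kappa(\xi),\qquad\E\sum_b\Gamma_b\ge\rho d\bar s/4 .
\]
Hence $\sum_b\Gamma_b<\rho d\bar s/8$ has conditional probability $O(2^{3t}\kappa(\xi))$. By Step 1 its overall probability is $O(2^{-t})$. Reward blocks contribute at most $2Kks^*\le\rho d\bar s/16$ to $\sum_b\Gamma_b$. Together with~\eqref{eq:block}, this shows that typically
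\begin{equation}\label{eq:penalty}
\sum_{y\text{ penalty}}I_y\le-\frac{\ln Q}R\cdot\frac{\rho d\bar s}{16}=-\frac{\ln Q}{2^{27}f}\,k\bar s .
\end{equation}

\smallskip\noindent{\em Step 4: the reward rarely compensates.}
Fewer than a $2^{-2t}$ fraction of the indices have $s_i>s^*$, so typically none of $i_1,\dots,i_k$ does. The reward sum is then at most $2\ln(1/f)\sum_j\tilde s_{i_j}$. It can outweigh~\eqref{eq:penalty} only if
\begin{equation}\label{eq:lucky}
\sum_{j\le k}\tilde s_{i_j}>\lambda k\bar s,\qquad\text{where }\lambda=\frac{\ln Q}{2^{28}f\ln(1/f)}\ge2 .
\end{equation}
Condition on the edges and apply Lemma~\ref{lem:scales}. Since $k$ is uniform over $t$ powers of two, \eqref{eq:lucky} has probability at most $16/(\lambda t)$.

If the typical events hold and~\eqref{eq:lucky} fails, then~\eqref{eq:L} gives $L(x)\le-\nu|\cF|/4\le-2^{4D}$, so $P_T(x)\le2^{-t}$. Therefore $\E P_T(x)\le16/(\lambda t)+O(2^{-t})$. As $\ln Q=\Theta(\ln n)$, the bound on $\OPT$ follows.

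Finally, a row of the dataset is nonzero in at most one block. For such a product $s^*=0$, so~\eqref{eq:lucky} never holds and $\E P_T(x)=O(2^{-t})$. \hfill$\Box$

\subsection{Consequences}

The first consequence is unconditional.

\begin{corollary}\label{cor:exist}
There is $c>0$ such that, for infinitely many $n$ and every power of two $f\in[n^{-c},1/4]$, some dataset with $n$ rows and all tag frequencies equal to $f$ has
\[
\OPT=O\big(fz\log(1/f)/\log^2n\big).
\]
Moreover, each of its rows has score $O(zn^{-c})$.
\end{corollary}

\begin{proof}
Take $|U|=|U'|=|\Sigma|=1$ and $2^{4t}$ parallel edges whose maps have distinct images. The value is $2^{-4t}$, and Theorem~\ref{thm:red} gives $\log n=\Theta(t)$. For $f\ge2^{-t/2}$ the term $2^{-t}$ is negligible.
\end{proof}

For hardness, consider the problem of distinguishing Label Cover value $1$ from value at most $\delta$. It is NP-hard for $\delta=(\log S)^{-a}$, for every constant $a$~\cite{DS}. By the PCP theorem and parallel repetition~\cite{ALMSS,Raz}, a SAT instance of size $s$ reduces to it with $\delta=2^{-4t}$ in time and size $s^{O(t)}$. The Projection Games Conjecture~\cite{Mos} implies that it is NP-hard for $\delta=S^{-a}$, for some $a>0$.

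\begin{corollary}\label{cor:hard}
Consider randomized polynomial time algorithms for datasets in which every tag has frequency $f$, where $f=f(n)\le1/4$ is an efficiently computable power of two.
\begin{enumerate}
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none has ratio $o(\log n\log\log n)$ for $f=1/4$.
\item Fix $\epsilon\in(0,1)$ and let $f\ge2^{-(\log n)^{1-\epsilon}}$. Unless NP has randomized quasi-polynomial time algorithms, none has ratio $(\log n)^{2-\epsilon}/(f\log(1/f))$.
\item Assume the Projection Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is $c>0$ such that, for $f\ge n^{-c}$, none has ratio $c\log^2n/(f\log(1/f))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:red} to the three statements above, with $t=\lceil2\log_2\log_2S\rceil$, $t=\lceil(\log s)^{1/\epsilon}\rceil$ and $t=\Theta(\log S)$, respectively. In the second case $\log n=O(t^{1+\epsilon})$, so $t=\omega((\log n)^{1-\epsilon})$. In each case the term $2^{-t}$ is negligible, and the gap is $\Omega(t\log n/(f\log(1/f)))$.
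\end{proof}

Without rare attributes, a weaker lower bound follows from known results.

\begin{proposition}\label{prop:balanced}
For every sufficiently large fixed $k$ and $f=2^{-k}$, it is NP-hard to approximate $\OPT$ within $\Omega(1/(f\log(1/f)))$, even if all tags have frequency $f$ and all attributes have frequency $1/2$.
\end{proposition}

\begin{proof}
Chan~\cite{Chan} showed that maximizing the number of satisfied $k$-ary boolean constraints is NP-hard within a factor $\Omega(2^k/k)$. As in~\cite{Tre}, replace each constraint by one conjunction of $k$ literals for each of its satisfying assignments. This preserves the objective. Let the rows be a $(k+1)$-wise independent uniform sample space of polynomial size, replicated as necessary, and let the conjunctions be the tags.

An attribute outside a conjunction has $\ell_i\equiv0$ for that tag. So $P_T(x)=O_k(1/n)$ if $x$ violates the conjunction. Otherwise $P_T(x)$ has a value that is the same for all tags and is at least $1/3$ for large $n$. Some product satisfies at least $2^{-k}z$ conjunctions, so the error terms are negligible.
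\end{proof}

\section{Approximation Algorithms}

Each of our algorithms samples a product from a distribution that depends only on the attribute columns. Suppose a sample has expected score at least $\alpha z$. Since scores lie in $[0,z]$, it scores at least $\alpha z/2$ with probability at least $\alpha/2$. The best of $O(1/\alpha)$ samples therefore gives ratio $2/\alpha$.

\subsection{HTC: Heavy-Tailed Crossover Algorithm}

The mean of $L$ over the tagged rows is $\sum_i\KL(p_i\|q_i)\ge0$, whatever the dependence among attributes. The difficulty is that a few rows may account for this mean. Because $L$ is additive over attributes, blending many rows can recover their contribution.

\begin{example}
Suppose an additive function equals $1000$ on one row in a thousand and equals $-1$ on all others. A random row is positive with probability $1/1000$. Now pick $1000$ random rows, and copy each attribute from a random one of them. With probability about $1-1/e$ over the choice of rows, the blend has positive expected value. \hfill$\Box$
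\end{example}

Different tags need different numbers of parents, and heavy-tailed weights try all of these numbers at once. Tags about which the attributes say little are handled by independent sampling. Algorithm~\ref{alg:htc} combines the two. One sample takes $O(n+m\log n)$ arithmetic operations in expectation.

\begin{algorithm}[htb]
\caption{{\bf HTC (table $\mathbb D$)}: one random product}\label{alg:htc}
\begin{algorithmic}[1]
\IF{a fair coin shows heads}
\STATE $W_o\leftarrow1$ for every row $o$
\ELSE
\STATE Draw independent $W_o\in\{1,2,4,\dots\}$ with $\Pr[W_o\ge2^j]=2^{-j}$
\ENDIF
\FOR{$i=1$ to $m$}
\STATE Independently choose a row $o$ with probability proportional to $W_o$, and set $x_i\leftarrow o_i$
\ENDFOR
\RETURN $x$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:heavy}
Let $\Phi:\mathbb D\to\mathbb R$ be not identically zero. The weights in line 4 satisfy
\[
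\Pr\Big[\sum_oW_o\Phi(o)>0\Big]\ge\frac1{32(1+\ln4N)}\cdot\frac{\sum_o\Phi(o)_+}{\sum_o|\Phi(o)|}.
\]
\end{lemma}

\begin{proof}
For $s\ge1$ we have $1/(2s)\le\Pr[W_o>s]\le1/s$. In particular, $\E\min\{W_o,4N\}\le1+\ln4N$. Put $\theta=4(1+\ln4N)\sum_o|\Phi(o)|$.

Among the rows with $\Phi(o)<0$, some weight exceeds $4N$ with probability at most $1/4$. By Markov's inequality, $\sum_o\min\{W_o,4N\}\Phi(o)_->\theta$ has probability at most $1/4$. So $\sum_oW_o\Phi(o)_-\le\theta$ with probability at least $1/2$. Independently, some row has $W_o\Phi(o)>\theta$ with probability at least
\[
1-\exp\Big(-\frac{\sum_o\Phi(o)_+}{2\theta}\Big)\ge\frac{\sum_o\Phi(o)_+}{4\theta}.\qedhere
\]
\end{proof}

We also use two published inequalities. Feige's inequality~\cite{Feige} states that if $X$ is a sum of independent nonnegative variables, each of mean at most $1$, then $\Pr[X<\E X+\delta]\ge\min\{\delta/(1+\delta),1/13\}$ for all $\delta>0$. Harris's inequality~\cite{Harris} states that two increasing events of independent real variables are nonnegatively correlated.

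\begin{theorem}\label{thm:htc}
For every dataset and every tag $T$ of frequency $f$, the output of HTC satisfies
\[
\E P_T(x)=\Omega\Big(\frac f{\ln^2n\,\ln^2(e/f)}\Big).
\]
Consequently its expected score is $\Omega\big(\bar fz/(\ln^2n\,\ln^2(e/\bar f))\big)$, and Tag Maximization has a polynomial time algorithm with ratio $O(\bar f^{-1}\ln^2n\,\ln^2(e/\bar f))$.
\end{theorem}

\begin{proof}
The second statement follows from the first, because $f/\ln^2(e/f)$ is convex on $(0,1]$ and $\bar f\ge1/n$. Put
\[
\Lambda=\ln N,\qquad\tau=\ln(1/\pi),\qquad b=\tau+2,\qquad A=\sum_i\E_{p_i}\min\{\ell_i,b\}.
\]
By~\eqref{eq:post}, it suffices to show that one branch of the algorithm gives $\E\min\{1,\pi e^{L}\}=\Omega(\pi/(b\Lambda)^2)$.

\smallskip\noindent{\em Case 1: $A<b$.}
With equal weights, $x$ has law $\mu=\prod_i\mu_i$. Let $p=\prod_ip_i$ and $q=\prod_iq_i$. Write $L=L_1+L_2$, where $L_1=\ln(p/\mu)$ and $L_2=\ln(\mu/q)$. Changing measure,
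\begin{equation}\label{eq:change}
\E_\mu\min\{1,\pi e^L\}=\E_p\min\{e^{-L_1},\pi e^{L_2}\}.
\end{equation}
By~\eqref{eq:mix} and the inequality between harmonic and arithmetic means, $p_iq_i/\mu_i\le\pi q_i+(1-\pi)p_i$. Hence $\E_{p_i}[q_i/\mu_i]\le1$, and so $\E_pe^{-L_2}\le1$. Also $p_i/\mu_i\le1/\pi$, so pointwise
\[
\ln(p_i/\mu_i)+1-q_i/\mu_i\le\min\{\ell_i,b\}.
\]
Taking expectations and summing gives $\E_pL_1\le A<b$. Since $\E_p(L_1)_-\le\E_pe^{-L_1}=1$, we get $\E_p(L_1)_+\le b+1$. Markov's inequality now yields
\[
\Pr\nolimits_p[L_1\ge b+2]\le\frac{b+1}{b+2},\qquad\Pr\nolimits_p[e^{-L_2}\ge2(b+2)]\le\frac1{2(b+2)}.
\]
Neither event occurs with probability at least $1/(2(b+2))$. In that case $e^{-L_1}\ge\pi e^{-4}$ and $\pi e^{L_2}\ge\pi/(2(b+2))$. So~\eqref{eq:change} is $\Omega(\pi/b^2)$.

\smallskip\noindent{\em Case 2: $A\ge b$.}
We use the random weights. To control the rounding in line 7, we work with a lower bound for $L$. Define
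\[
\psi(u)=\min\{u,b\}-(u+b)_-,\qquad\Psi(x)=\sum_i\psi(\ell_i(x_i)).
\]
We first estimate the mean of $\Psi$ on each class. Let $g(u)=e^u(\min\{u,b\}-1)+1$. Since $p_i=e^{\ell_i}q_i$, we have $A=\sum_i\E_{q_i}g(\ell_i)$. The function $g$ is at least $1/2$ for $u\le-2$, at least $e^{-2}u^2/2$ for $|u|\le2$, and at least $e^u$ for $u\ge2$. Therefore
\[
\sum_i\E_{p_i}(\ell_i+b)_-\le\sum_i\E_{p_i}\big[e^{-\ell_i-b}\one[\ell_i<-b]\big]=e^{-b}\sum_i\Pr\nolimits_{q_i}[\ell_i<-b]\le2e^{-b}A\le\frac{\pi A}3 .
\]
It follows that $\E_T\Psi\ge(1-\pi/3)A$. Since $A\ge b\ge2$ and $\pi b\le2$, we also have $(1-\pi/3-1/b)A\ge b-\pi b/3-1\ge\tau$. Thus
\begin{equation}\label{eq:tagged}
\E_T\Psi-\tau\ge A/b .
\end{equation}
Checking the same three ranges of $u$ shows that $e^u-1-\psi(u)\le O(\Lambda)g(u)$ for all $u\ge-\Lambda$. The mean of $\Psi$ over the untagged rows is therefore
\begin{equation}\label{eq:untagged}
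-\sum_i\E_{q_i}\big[e^{\ell_i}-1-\psi(\ell_i)\big]\ge-O(\Lambda A).
\end{equation}

Let $\Phi=\Psi-\tau$. For a uniform row of $\mathbb D$, \eqref{eq:tagged} gives $\E\Phi_+\ge\pi A/b$. Together with~\eqref{eq:untagged} and $\tau\le A$, it also gives $\E|\Phi|=2\E\Phi_+-\E\Phi\le2\E\Phi_++O(\Lambda A)$. By Lemma~\ref{lem:heavy}, with probability $\Omega(\pi/(b\Lambda^2))$ the weights satisfy
\[
\E[\Psi(x)\mid W]=\frac{\sum_oW_o\Psi(o)}{\sum_oW_o}>\tau .
\]

Fix such weights. The variables $\ell_i(x_i)$ are now independent. Let $S_1$ be their sum after each is clipped to $[-b,b]$, and let $S_2=\sum_i(\ell_i(x_i)+b)_-$. Then $L\ge S_1-S_2$ and $\Psi=S_1-2S_2$. Feige's inequality, applied to $(mb-S_1)/(2b)$ with $\delta=1/(2b)$, gives $\Pr[S_1\ge\E S_1-1]=\Omega(1/b)$. Markov's inequality gives $\Pr[S_2\le2\E S_2]\ge1/2$. Both events are increasing in the $\ell_i(x_i)$, so by Harris's inequality they hold together with probability $\Omega(1/b)$. When they do, $L\ge\tau-1$, and so $\pi e^L\ge1/e$. The overall probability is $\Omega(\pi/(b\Lambda)^2)$, as required.
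\end{proof}

The proof never uses that attributes take two values. It applies equally to categorical attributes, provided the $p_i$ and $q_i$ are positive and are the class marginals of one table of $N$ rows. Since the bound holds for each tag separately, it also applies to nonnegatively weighted tags.

\subsection{GC: Gaussian Crossover Algorithm}

Now suppose that every attribute has frequency in $[\beta,1-\beta]$. The same then holds in $\mathbb D$. In this subsection attribute values are written $\pm1$, and $p_i$, $q_i$, $\mu_i$ denote the probabilities of $+1$. The symbol $\circ$ is the entrywise product.

If a few rows account for the mean of $L$, then $L$ has large variance. A perturbation that inherits this variance has a constant chance of making $L$ positive. It must stay inside the cube, and it must leave alone the attributes that are almost constant on the tagged rows, whose coefficients can be very large. The next lemma meets the first requirement. We meet the second by perturbing only where two parents disagree.

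\begin{lemma}\label{lem:gauss}
Let $H$ be positive semidefinite with unit diagonal, and put $J_{ij}=1-\sqrt{1-H_{ij}}$. Then $J\succeq H/2$ and $J\circ J\preceq2J$. Let $\|v\|=\sqrt{v^\top Jv}$, and let $G$ be a centered Gaussian vector with covariance $J/4$. For every $v\in\mathbb R^m$,
\[
\Pr\big[\langle v,\sin G\rangle\ge\|v\|/5\big]\ge1/15,
\]
where the sine is applied entrywise.
\end{lemma}

\begin{proof}
The series $1-\sqrt{1-s}=s/2+s^2/8+\cdots$ has nonnegative coefficients and converges on $[-1,1]$. The Schur product theorem gives $J\succeq H/2$. Also $J\circ J=2J-H\preceq2J$, and hence $J^{\circ k}\preceq2^{k-1}J$ for all $k\ge1$.

Each $G_i$ has variance $1/4$. So $\E[\sin G_i\sin G_j]=e^{-1/4}\sinh(J_{ij}/4)$ and $\E[G_i\sin G_j]=e^{-1/8}J_{ij}/4$. The symmetric random vector $Z=e^{1/8}\sin G-G$ therefore has covariance
\[
\sum_{k=3,5,\dots}\frac{J^{\circ k}}{4^kk!}\preceq\frac{\sinh(1/2)-1/2}2\,J\preceq0.0106\,J .
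\]
If $\|v\|=0$, then $\langle v,\sin G\rangle=0$ almost surely. Otherwise $\Pr[\langle v,G\rangle\ge\|v\|/2]>0.158$. By symmetry and Chebyshev's inequality, $\Pr[\langle v,Z\rangle\le-\|v\|/4]<0.085$. So with probability above $0.073$ we have $\langle v,\sin G\rangle\ge e^{-1/8}\|v\|/4\ge\|v\|/5$.
\end{proof}

For two rows $o,o'$, define $\zeta=\zeta(o,o')$ by
\[
\zeta_i=\frac{\beta}{2\mu_i(1-\mu_i)}\,\one[o_i\ne o'_i]\in[0,1].
\]
Let $H$ be the matrix $\frac12\E[oo^\top]+\frac12\E[\zeta\zeta^\top]$ with its diagonal entries raised to $1$, where $o,o'$ are independent uniform rows of $\mathbb D$. Define $J$ and $\|\cdot\|$ as in the lemma. Then $J$ has unit diagonal, and both $\E[oo^\top]$ and $\E[\zeta\zeta^\top]$ are $\preceq4J$. Hence
\begin{equation}\label{eq:norm}
\|v\|\le\|v\|_1,\qquad\E\langle v,o\rangle^2\le4\|v\|^2,\qquad\E\|v\circ\zeta\|^2\le4v^\top(J\circ J)v\le8\|v\|^2 .
\end{equation}

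Algorithm~\ref{alg:gc} gives the pseudocode. It runs in polynomial time. Computing with polynomially many bits changes its output distribution by an exponentially small amount.

\begin{algorithm}[htb]
\caption{{\bf GC (table $\mathbb D$, balance $\beta$)}: one random product}\label{alg:gc}
\begin{algorithmic}[1]
\STATE Draw independent uniform rows $o,o'$
\STATE With probability $1/2$, {\bf return} $o$
\STATE Draw a centered Gaussian vector $G$ with covariance $J/4$
\STATE $\hat x\leftarrow\frac12\big(o+o'+\zeta(o,o')\circ\sin G\big)$
\STATE Draw independent $x_i\in\{-1,+1\}$ with means $\hat x_i$
\RETURN $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gc}
Suppose every attribute has frequency in $[\beta,1-\beta]$. For every tag $T$ of frequency $f$, the output of GC satisfies $\E P_T(x)=\Omega(\beta^8f^7)$. Consequently Tag Maximization has a polynomial time algorithm with ratio $O(\beta^{-8}\bar f^{-7})$, independent of $n$, $m$ and $z$.
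\end{theorem}

\begin{proof}
The second statement again follows by convexity. Since $L(x)\ge0$ implies $P_T(x)\ge f$, it suffices to show that $\Pr[L(x)\ge0]=\Omega(\beta^8\pi^6)$. Extend $L$ affinely to $[-1,1]^m$, and write
\[
L(x)=A+\langle w,x-\bar o\rangle,\qquad \bar o=\E_To,\qquad A=\sum_i\KL(p_i\|q_i),\qquad2w_i=\logit p_i-\logit q_i ,
\]
where $\logit p=\ln(p/(1-p))$.

\smallskip\noindent{\em Step 1: separating the almost constant attributes.}
We claim that
\begin{equation}\label{eq:kl}
\sum_i|w_i|\,p_i(1-p_i)\,|p_i-\mu_i|\le A .
\end{equation}
Consider one attribute, drop its index, and assume by symmetry that $p\ge q$. Define $q(s)$ by $\logit q(s)=\logit p-s$. Then
\[
\frac{d}{ds}\KL(p\|q(s))=p-q(s)=\frac{p(1-p)(1-e^{-s})}{1-p+pe^{-s}} .
\]
For $s\ge0$ this lies between $p(1-p)(1-e^{-s})$ and $1-e^{-s}$. Integrating over $[0,2w]$ and using the concavity of $1-e^{-s}$ gives
\[
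\KL(p\|q)\ge p(1-p)\,w\,(1-e^{-2w})\ge p(1-p)\,w\,(p-q).
\]
As $\mu$ lies between $p$ and $q$, \eqref{eq:kl} follows.

Call $i$ {\em free} if $p_i\in[\beta/2,1-\beta/2]$, and {\em frozen} otherwise. A free attribute has $p_i(1-p_i)\ge\beta/4$, and a frozen one has $|p_i-\mu_i|\ge\beta/2$. So~\eqref{eq:kl} gives
\[
\sum_{\text{free}}|w_i||p_i-\mu_i|\le\frac{4A}\beta,\qquad\sum_{\text{frozen}}|w_i|p_i(1-p_i)\le\frac{2A}\beta .
\]
Let $v$ equal $w$ on the free attributes and $0$ elsewhere. For two tagged parents, $\E_T\zeta_i=\beta p_i(1-p_i)/(\mu_i(1-\mu_i))$. This is at most $2p_i(1-p_i)$, and it is within $2|p_i-\mu_i|$ of $\beta$. Hence
\begin{equation}\label{eq:l1}
\|\E_T[v\circ\zeta]-\beta v\|_1\le8A/\beta,\qquad\E_T\|(w-v)\circ\zeta\|_1\le4A/\beta .
\end{equation}
If $p_i>1-\beta/2$, then $p_i>\mu_i$, so $w_i>0$ and $w_i(x_i-\bar o_i)\le2w_i(1-p_i)\le4|w_i|p_i(1-p_i)$. The case $p_i<\beta/2$ is symmetric. So for every $x$,
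\begin{equation}\label{eq:upper}
L(x)\le9A/\beta+\langle v,x-\bar o\rangle .
\end{equation}

\smallskip\noindent{\em Step 2: either copying works or $\|v\|$ is large.}
Let $\delta=\Pr_T[L(o)\ge0]$, and let $c>0$ be a sufficiently small absolute constant. If $\delta\ge c^2\beta^8\pi^5$, then line 2 succeeds with probability at least $\pi\delta/2$, and we are done. Assume otherwise, and put $M=\E_TL(o)_+$. Since $\E_TL=A\ge0$ and $\delta<1$, we have $M>0$, $M\ge A$ and $\E_TL(o)_-\le M$. By~\eqref{eq:upper}, the Cauchy--Schwarz inequality and~\eqref{eq:norm},
\[
M\le9\delta M/\beta+\sqrt{\delta\,\E_T\langle v,o-\bar o\rangle^2}\le M/2+2\sqrt{\delta/\pi}\,\|v\| .
\]
Thus
\begin{equation}\label{eq:small}
M\le4c\beta^4\pi^2\|v\| .
\end{equation}

\smallskip\noindent{\em Step 3: many pairs of parents are good.}
By the triangle inequality and \eqref{eq:norm}, \eqref{eq:l1} and~\eqref{eq:small},
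\[
\E_T\|v\circ\zeta\|\ge\beta\|v\|-8M/\beta\ge\beta\|v\|/2,\qquad\E_T\|v\circ\zeta\|^2\le8\|v\|^2/\pi^2 .
\]
The Paley--Zygmund inequality gives $\Pr_T[\|v\circ\zeta\|\ge\beta\|v\|/4]\ge\beta^2\pi^2/128$. Next let
\[
\Delta=\|(w-v)\circ\zeta\|_1+L(o)_-+L(o')_- .
\]
Since $\beta\le1/2$, we have $\E_T\Delta\le5M/\beta$. By Markov's inequality and~\eqref{eq:small},
\[
\Pr\nolimits_T[\Delta>\beta\|v\|/20]\le400c\beta^2\pi^2\le\beta^2\pi^2/256 .
\]
Both parents are tagged with probability $\pi^2$. So with probability at least $\beta^2\pi^4/256$, the parents satisfy $\|v\circ\zeta\|\ge\beta\|v\|/4$ and $\Delta\le\beta\|v\|/20$.

\smallskip\noindent{\em Step 4: perturbing and rounding.}
Fix such parents. By Lemma~\ref{lem:gauss}, with probability at least $1/15$ we have $\langle v\circ\zeta,\sin G\rangle\ge\beta\|v\|/20$. In that case
\[
2L(\hat x)=L(o)+L(o')+\langle w\circ\zeta,\sin G\rangle\ge\beta\|v\|/20-\Delta\ge0 .
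\]
Given $\hat x$, the variable $X=L(x)-L(\hat x)$ is a sum of independent centered terms. Each $\hat x_i$ is $\pm1$ or lies in $[-1/2,1/2]$. So the fourth moment of each term is at most $3$ times its squared variance, and hence $\E X^4\le3(\E X^2)^2$. By H\"older's inequality, $\E|X|\ge(\E X^2/3)^{1/2}$. On the other hand, $\E|X|=2\E X_+\le2(\Pr[X\ge0]\,\E X^2)^{1/2}$. Therefore $\Pr[X\ge0]\ge1/12$, which also holds if $X\equiv0$. Altogether $\Pr[L(x)\ge0]=\Omega(\beta^2\pi^4)$ in this case.
\end{proof}

\section{Related Work}

\head{Item design}
The problem and its first algorithms are due to Das, Das and Hristidis~\cite{DDH}. The closest later work is that of Akchen and Mi\v{s}i\'c~\cite{AM} on logit-based product design, where the logistic coefficients are arbitrary inputs. They prove strong inapproximability and develop exact integer conic programs. Udell and Boyd~\cite{UB} treat continuous sums of sigmoids by branch and bound. Crossover has long been used as a design heuristic within genetic algorithms~\cite{BJ}. We know of no earlier guarantee that uses the common origin of the classifiers or is expressed through tag frequency.

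\head{Random mixtures}
Cheng et al.~\cite{CCD} maximize the number of satisfied linear inequalities over the simplex while allowing additive violations. Such violations are not harmless here, since a small violation of a normalized inequality can drive a predicted probability to nearly zero. Weights with a $1/s$ tail appear in the precision sampling of Andoni, Krauthgamer and Onak~\cite{AKO}. Estimate~\eqref{eq:untagged} is a variant of the standard comparison of divergences under a bounded likelihood ratio~\cite{BM}.

\head{Hardness of approximation}
A logarithmic loss caused by many scales is familiar from Unique Coverage~\cite{DFHS}. Testing $2^j$ neighbors of a Label Cover vertex, for random $j$, follows Guruswami and Lee~\cite{GL}. Lemma~\ref{lem:flats} is related to load bounds for linear hashing~\cite{ADMPT}, where a subspace is also exposed one dimension at a time. The new parts of our reduction are the second logarithm and the realization of all the classifiers by one dataset.

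\head{Gaussian rounding}
Lemma~\ref{lem:gauss} is a constructive form of Maurey's extension of Grothendieck's theorem to exponents below one~\cite{Mau}, and we do not claim its existential content as new. The use of sines and entrywise power series goes back to Krivine~\cite{Kri}, and was made algorithmic by Alon and Naor~\cite{AN}.

\section{Conclusions}

Naive Bayes Classifiers trained on one dataset always admit a product that earns about a $\bar f/\log^2n$ fraction of the tags, and a simple crossover finds one. This fraction is optimal up to powers of $\log(1/\bar f)$. The resulting approximation ratio is nearly optimal under a standard complexity assumption. When no attribute value is rare, the dependence on $n$ disappears, and frequent tags can be approximated within a constant factor.

Our results are worst-case and asymptotic. We have not optimized constants or run experiments. A factor $\log^3(1/f)$ separates Theorem~\ref{thm:htc} from Corollary~\ref{cor:exist}, and the exact exponent of $f$ for balanced attributes remains open. So do guarantees for the second and later products of a top-$k$ list.

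\end{document}
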